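\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\T}{\mathbb{T}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ddiag}{\operatorname{ddiag}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\cost}{\operatorname{cost}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{Phase synchronization can be hard\\ even when its landscape is benign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least-squares synchronization of $n$ phases amounts to maximizing a Hermitian form over a torus. Under small noise, all second-order critical points are globally optimal, the semidefinite relaxation is tight, and the generalized power method converges quickly. We show that the first two properties do not make the problem tractable. Even on instances which have both, locating a global optimum to constant distance is PLS-hard, and the generalized power method, started from the eigenvector estimator, may need $2^{n^c}$ iterations for some $c>0$. For every fixed $\gamma>0$, this happens with worst-case noise of operator norm at most $n^{3/4+\gamma}$, whereas the known guarantees reach order $n^{3/4}$. Our instances have several global optima, all nondegenerate. We also prove that computing a second-order critical point to exponential accuracy is PLS-complete, and that recognizing a local optimum is coNP-hard. The main tool is a family of planar linkages which evaluate polynomials exactly and whose least-squares energy has no spurious second-order critical point.
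\end{abstract}

\section{Introduction}

In phase synchronization, an unknown vector $z$ in the torus $\T^n=\{x\in\CC^n:|x_j|=1\text{ for all }j\}$ is observed through a Hermitian matrix
\[
C=zz^*+\Delta ,
\]
where $\Delta$ is noise. A least-squares estimator of $z$ is a solution of
\begin{equation}\tag{P}\label{eq:P}
\max_{x\in\T^n} f(x)=x^*Cx .
\end{equation}
Since $f$ ignores a global phase, points are compared in the distance $d(x,y)=\min_{\theta}\|xe^{i\theta}-y\|_2$. Problem~\eqref{eq:P} is NP-hard~\cite{ZH}. However, if the matrix
\[
S(x)=\Re\{\ddiag(Cxx^*)\}-C
\]
is positive semidefinite, then $x$ is a global optimum and the semidefinite relaxation of~\eqref{eq:P} has the same value as~\eqref{eq:P}; see~\cite[Lemma~2]{Boumal}. Here $\ddiag$ keeps the diagonal of a matrix and sets the rest to zero.

Boumal~\cite{Boumal} proved two theorems under the assumptions $\opnorm{\Delta}\le n^{2/3}/28$ and $\|\Delta z\|_\infty\le n^{2/3}\sqrt{\log n}/28$. The first concerns the \emph{generalized power method} (GPM). This method picks $\alpha\ge 0$ with $\tilde C=C+\alpha I\succeq0$ and repeatedly replaces $x$ by the vector $T(x)$ of phases of $\tilde Cx$, keeping $x_j$ if $(\tilde Cx)_j=0$. It starts from the \emph{eigenvector estimator} $\hat v$, the vector of phases of a leading eigenvector of $C$. The theorem says that GPM converges to the global optimum. The second theorem says that every second-order critical point of~\eqref{eq:P} is globally optimal. Its proof shows that at such a point $S(x)$ is positive semidefinite of rank $n-1$.

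Liu, Yue and So~\cite[Theorem~3]{LYS} then showed that GPM converges linearly to the global optimum when
\begin{equation}\label{eq:LYS}
\opnorm{\Delta}\le n^{3/4}/312,\qquad \|\Delta z\|_\infty\le n/24,\qquad \opnorm{\Delta}<\alpha\le n/4 .
\end{equation}

It is tempting to regard the noise bounds as a means to obtain a good landscape, and the landscape as the reason why~\eqref{eq:P} is easy. If that were so, one could replace the bounds by their geometric consequences. Let us call $C$ \emph{certifiably benign} if every second-order critical point $x$ of~\eqref{eq:P} satisfies $S(x)\succeq0$ and is nondegenerate, meaning that the Hessian is singular only in the direction of the global phase. On such an instance the second-order conditions are sufficient, strong duality holds, and there are finitely many optima up to phase. We do not require $S(x)$ to have rank $n-1$, nor the optimum to be unique.

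We show that such instances can be hard as soon as the exponent in~\eqref{eq:LYS} exceeds $3/4$. Recall that PLS is the class of local search problems with polynomial-time steps~\cite{JPY}. A polynomial-time algorithm for a PLS-hard problem would solve all of them, including local Max-Cut~\cite{SY}, and would contradict cryptographic assumptions~\cite{HY}. A complex number is called \emph{rational} if its real and imaginary parts are, and inputs are written in binary.

\begin{theorem}\label{thm:hard}
Fix $\gamma>0$. The following problem is PLS-hard. Given rational $z\in\T^n$ and $C=zz^*+\Delta$, with the promise that $C$ is certifiably benign and that
\begin{equation}\label{eq:noise}
\opnorm{\Delta}\le n^{3/4+\gamma},\qquad\|\Delta z\|_\infty\le n^{3/4+\gamma},
\end{equation}
find $x\in\T^n$ within distance $1/2$ of some global optimum of~\eqref{eq:P}.
\end{theorem}

The reduction also provides the optimal value and the certificate $S$, which is the same at all optima. What is hard is to find a point of the torus in the kernel of $S$.

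Theorem~\ref{thm:hard} suggests that second-order critical points are themselves hard to compute. Call $x$ \emph{$\varepsilon$-second-order critical} if $\|\nabla f(x)\|_2\le\varepsilon$ and $\nabla^2f(x)\preceq\varepsilon I$, with derivatives taken in the angles. Trust-region methods reach such a point in a number of steps polynomial in $1/\varepsilon$~\cite{BAC}. Unless PLS is tractable, no algorithm for~\eqref{eq:P} improves this to a polynomial in $\log(1/\varepsilon)$.

\begin{theorem}\label{thm:complete}
Given a rational Hermitian $C$ and a rational $\varepsilon>0$, finding an $\varepsilon$-second-order critical point of~\eqref{eq:P} is PLS-complete. It remains PLS-hard for certifiably benign $C$.
\end{theorem}

These two reductions use entries of exponentially different sizes. The next lower bound does not, and it needs no assumption from complexity theory.

\begin{theorem}\label{thm:gpm}
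There is a constant $K$ with the following property. For all integers $k\ge K$ and $p\ge k^5$, there is a certifiably benign instance $C=zz^*+\Delta$ of size $n\in[kp^4,Kkp^4]$, whose entries are rationals with $O(\log n)$ bits, such that
\[
\opnorm{\Delta}\le Kk^{1/4}n^{3/4},\qquad\|\Delta z\|_\infty\le Kk^{1/4}n^{3/4},
\]
and such that the iterates of GPM from $x^{(0)}=\hat v$, with any admissible $\alpha$, satisfy
\begin{equation}\label{eq:stall}
f(x_{\mathrm{opt}})-f(x^{(t)})\ge\tfrac13\big(f(x_{\mathrm{opt}})-f(\hat v)\big)
\qquad\text{and}\qquad d(x^{(t)},x_{\mathrm{opt}})>\tfrac12
\end{equation}
for every global optimum $x_{\mathrm{opt}}$ and all $t\le2^{k-6}$. The same holds for every sequence which starts at $\hat v$, keeps $f(x^{(t)})\ge f(\hat v)$, and turns each phase by at most one radian per step.
\end{theorem}

Thus GPM can need superpolynomially many iterations once the noise exceeds $n^{3/4}(\log n)^{1/4}$ by an unbounded factor. Taking $p$ to be a large power of $k$ gives $2^{n^c}$ iterations under~\eqref{eq:noise}, with $c>0$ depending on $\gamma$. The last sentence of the theorem puts no restriction on how steps are computed. It covers, for example, every monotone trust-region method with radius at most one in the angles.

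Finally, Boumal~\cite[\S1]{Boumal} suggests that even checking local optimality for~\eqref{eq:P} might be hard. We confirm this, at the same noise level.

\begin{theorem}\label{thm:local}
Fix $\gamma>0$. Given rational $z$ and $C$ satisfying~\eqref{eq:noise}, and a rational second-order critical point $x$ of~\eqref{eq:P}, it is coNP-hard to decide whether $x$ is a local optimum.
\end{theorem}

All four theorems are about optimization in the worst case. Estimation remains easy under~\eqref{eq:noise} with $\gamma<1/4$, since $d(z,\hat v)\le8\opnorm{\Delta}/\sqrt n$~\cite[Lemma~6]{Boumal}.

The proofs read a linear equation between phases as a closed polygon of rigid bars. Section~\ref{sec:link} builds linkages of such bars which evaluate any polynomial and have no spurious second-order critical point. Section~\ref{sec:embed} places an arbitrary instance inside one with small noise, without creating such points. Sections~\ref{sec:gpm}, \ref{sec:pls} and~\ref{sec:local} prove the theorems.

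\subsection*{Related work}

Tightness of the semidefinite relaxation at noise of order $n^{3/4}$ is due to Bandeira, Boumal and Singer~\cite{BBS}. For Gaussian noise, Zhong and Boumal~\cite{ZB} prove tightness and convergence of GPM up to operator norm of order $n/\sqrt{\log n}$. Ling~\cite{Ling}, Rakoto Endor and Waldspurger~\cite{REW} and McRae~\cite{McRae} deduce benign landscapes from the condition number of a certificate of rank $n-1$. On the negative side, besides the NP-hardness of~\eqref{eq:P}, Taylor~\cite{Taylor} shows that detecting nontrivial stable states of weighted Kuramoto networks is NP-hard. We know of no earlier hardness result for instances of~\eqref{eq:P} without spurious second-order critical points.

The closest results to Theorem~\ref{thm:complete} concern other classes of functions. Computing KKT points is CLS-complete for polynomials of degree five~\cite{BR}, and even for quadratics on a box~\cite{FGHS}. Computing approximate second-order critical points of general, succinctly described smooth functions is PLS-complete; see Kontogiannis, Panageas and Pollatos~\cite{KPP} and the references there. Here the cost is an explicit Hermitian form, and the instances are benign with a tight relaxation. The discrete part of our reduction uses two copies of a circuit, a control bit and geometrically decreasing weights. These ideas are due to Krentel~\cite{Krentel} and to Sch\"affer and Yannakakis~\cite{SY}.

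The instance behind Theorem~\ref{thm:gpm} is a chain of angle doublings. This mechanism comes from Nesterov's Chebyshev--Rosenbrock function, a quartic on $\RR^n$ for which Jarre~\cite{Jarre} proves that descent paths need exponentially many segments. Du et al.~\cite{Du} obtain exponential time for gradient descent by a different mechanism, a sequence of saddles.

That planar linkages can evaluate polynomials goes back to Kempe~\cite{Kempe} and was made precise by Kapovich and Millson~\cite{KM}. From that literature we borrow Peaucellier's inversor, the use of extra bars to exclude its degenerate positions, and the reduction of multiplication to inversion. Those works describe the configurations in which all constraints hold. We must also control the second-order critical points of the energy at configurations where constraints are violated. Theorem~\ref{thm:local} follows the route from copositivity to quartic forms of Murty and Kabadi~\cite{MK}, in the form used by Ahmadi and Zhang~\cite{AZ}. Related results for trigonometric polynomials of higher degree appear in~\cite{AMT,Koh}.

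\subsection*{Notation}

The vector of ones is $\one$. Derivatives on a torus, and convexity, refer to the angles. The cost $f$ is maximized, and \emph{every other function is minimized}. Thus a point is $\varepsilon$-second-order critical for $E$ if $\|\nabla E\|_2\le\varepsilon$ and $\nabla^2E\succeq-\varepsilon I$, and second-order critical if this holds with $\varepsilon=0$.

For a Hermitian form $x^*Qx$ on a torus, we index the coordinates from $0$ and remove the global phase by fixing $x_0=1$. This does not affect second-order criticality or local optimality, and nondegeneracy becomes invertibility of the Hessian. Conversely, a positive combination of squared moduli of complex affine functions becomes a form with $Q\succeq0$ when the constant terms are multiplied by $x_0$. If $Q\succeq0$ and $x^*Qx=0$, then $Qx=0$, and therefore
\begin{equation}\label{eq:cert}
S(x)=Q\succeq0\quad\text{whenever } C=\Lambda-Q \text{ with }\Lambda\text{ real and diagonal.}
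\end{equation}
Constants in $O(\cdot)$, and the constant $K$, are absolute and may change from line to line.

\section{Linkages without spurious critical points}\label{sec:link}

Consider a function of an input $w\in\CC^m$ and of hidden phases $y\in\T^h$ of the form
\[
P(w,y)=\sum_ac_a|\ell_a(w,y)|^2,
\]
where the $c_a$ are positive rationals and the $\ell_a$ are complex affine with rational coefficients. We call $P$ a \emph{linkage over} $U\subset\CC^m$ if, for each $w\in U$, every second-order critical point of $P(w,\cdot)$ is a zero at which $\nabla_y^2P\succ0$. In particular, $P(w,\cdot)$ has a zero, since it attains its minimum. The linkage \emph{computes} a map $\varphi$ on $U$ if there is a rational complex affine map $A$ with $A(w,y)=\varphi(w)$ whenever $w\in U$ and $P(w,y)=0$.

Zeros of a linkage persist when the input moves. Indeed, if $w\in U$ and $P(w,y)=0$, the implicit function theorem gives a smooth map $Y$ near $w$ such that $Y(w')$ is the only critical point of $P(w',\cdot)$ near $y$. It is a nondegenerate minimum, hence a zero if $w'\in U$. We call $Y$ a \emph{branch}.

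Attaching a linkage to a function does not change its landscape.

\begin{lemma}\label{lem:peel}
Let $P$ be a linkage over an open subset $U$ of $\T^m$ and let $F$ be smooth on $U$. A point $(\xi,y)\in U\times\T^h$ is second-order critical for $F(\xi)+P(\xi,y)$ if and only if $P(\xi,y)=0$ and $\xi$ is second-order critical for $F$. In that case, $(\xi,y)$ is nondegenerate if and only if $\xi$ is, and it is a local minimum if and only if $\xi$ is.
\end{lemma}

\begin{proof}
If $(\xi,y)$ is second-order critical, then so is $y$ for $P(\xi,\cdot)$. We may therefore assume $P(\xi,y)=0$. Let $\theta$ denote the angles of the input, and write the hidden angles as $Y(\theta)+t$, with $Y$ the branch through $y$. In the coordinates $(\theta,t)$, the function $P$ is nonnegative and vanishes on $\{t=0\}$. At $t=0$, the sum thus has value $F$, gradient $(\nabla F,0)$ and Hessian $\nabla^2F\oplus\nabla_y^2P$. Elsewhere it is at least $F$. All claims follow.
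\end{proof}

Rational affine maps are computed without hidden phases. Two linkages with the same input can be run side by side, by adding them with separate hidden phases. They can also be composed.

\begin{lemma}\label{lem:compose}
Let $P_1$ compute $\varphi$ on a compact set $U$, with output $A_1$, and let $P_2$ compute $\psi$ on $\varphi(U)$. For all small rational $\eta>0$,
\[
P(w,y,y')=P_1(w,y)+\eta P_2\big(A_1(w,y),y'\big)
\]
is a linkage which computes $\psi\circ\varphi$ on $U$.
\end{lemma}

\begin{proof}
The composition of the two outputs takes the right value at zeros of $P$. Suppose that the linkage property fails along a sequence $\eta_j\to0$, at inputs $w_j\in U$ and second-order critical points $(y_j,y'_j)$. We may assume $(w_j,y_j,y_j')\to(w,y,y')$.

The point $y_j$ is $O(\eta_j)$-second-order critical for $P_1(w_j,\cdot)$. Hence $y$ is a nondegenerate zero of $P_1(w,\cdot)$, and $A_1(w,y)=\varphi(w)$. The point $y'_j$ is second-order critical for $P_2(A_1(w_j,y_j),\cdot)$. Hence $y'$ is a nondegenerate zero of $P_2(\varphi(w),\cdot)$. Following first the branch of $P_1$ and then that of $P_2$, we obtain zeros of $P(w_j,\cdot,\cdot)$ which tend to $(y,y')$.

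On a small fixed ball around $(y,y')$, and for large $j$, the Hessian of $P(w_j,\cdot,\cdot)$ has the form
\[
\begin{pmatrix}H_1+O(\eta_j)&O(\eta_j)\\O(\eta_j)&\eta_jH_2\end{pmatrix},\qquad H_1,H_2\succeq cI,
\]
where $c>0$ and the implied constants do not depend on $j$. By a Schur complement, it is positive definite for large $j$. The ball then contains at most one critical point. So $(y_j,y_j')$ is a nondegenerate zero, a contradiction.
\end{proof}

We need one nonlinear linkage. Its analysis uses the following fact about a single polygon.

\begin{lemma}\label{lem:polygon}
Let $\zeta=\sum_ja_jx_j$ with $a_j>0$ and $x_j\in\T$. At a second-order critical point of $|\zeta|^2$ with $\zeta\ne0$, exactly one term points in the direction of $\zeta$ and all others point in the opposite direction. That term is longer than the others together. The same holds if one of the $x_j$ is held fixed.
\end{lemma}

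\begin{proof}
The first-order conditions give $x_j=\sigma_j\zeta/|\zeta|$ with $\sigma_j=\pm1$, so that $\sum_j\sigma_ja_j=|\zeta|>0$. Half the Hessian is the form
\[
t\mapsto\Big(\sum_j\sigma_ja_jt_j\Big)^2-|\zeta|\sum_j\sigma_ja_jt_j^2 .
\]
If two signs were positive, a nonzero $t$ supported on those two indices with $\sum_j a_jt_j=0$ would make it negative. Fixing one phase only removes the invariance under rotation.
\end{proof}

\begin{lemma}\label{lem:invert}
Some linkage computes $w\mapsto1/\bar w$ on a closed disc centered at $1$.
\end{lemma}

\begin{proof}
By scaling, it suffices to compute $16/\bar w$ near $w=4$. We use six hidden phases and set
\[
P=|w-3y_1-5u_1|^2+|w-3y_2-5u_2|^2+\mu|\zeta|^2,\qquad\zeta=y_1-y_2-2v_1-\nu v_2,
\]
with rationals $\nu\in(0,1)$ and $\mu>0$ chosen below. At a zero, $|y_1-y_2|\ge2-\nu>0$. Thus $y_1$ and $y_2$ are distinct solutions of $|w-3y|=5$ on the unit circle, that is, the two roots of
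\[
3\bar wy^2-(|w|^2-16)y+3w=0 .
\]
Their sum gives $w-3y_1-3y_2=16/\bar w$. It remains to show that $P$ is a linkage.

\emph{Choice of constants.} Let $w=4$ and $y_j=e^{i\phi_j}$. The minimum of the $j$th term over $u_j$ is $g(\phi_j)$, where
\[
g(\phi)=\big(\varrho(\phi)-5\big)^2,\qquad\varrho(\phi)=\sqrt{25-24\cos\phi},\qquad g'(\phi)=24\sin\phi\,\frac{\varrho(\phi)-5}{\varrho(\phi)} .
\]
So $g'$ has the sign of $-\sin2\phi$, while $g''(0)=-96$ and $g''(\pi)=-48/7$. Choose $\tau\in(0,\pi/2)$ such that $g''<0$ within distance $\tau$ of $\pi\ZZ$. Choose $\nu$ such that a chord of the unit circle longer than $2-2\nu$ subtends an angle larger than $\pi-\tau$.

None of the lengths $1,1,2,\nu$ exceeds the sum of the others. By Lemma~\ref{lem:polygon}, every second-order critical point of $|\zeta|^2$ in $(y_1,y_2,v_1,v_2)$ is a zero. A second-order critical point of $P$ is $O(1/\mu)$-second-order critical for $|\zeta|^2$. By compactness, we can choose $\mu$ so large that $|\zeta|<\nu$ at all such points.

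\emph{Second-order critical points for $w=4$.} Fix one, and let $D=y_1-y_2$. Then $2-2\nu<|D|\le2$. After exchanging $(y_1,u_1)$ with $(y_2,u_2)$ and negating $v_1,v_2$ if necessary, we have $\beta=\phi_1-\phi_2\in(\pi-\tau,\pi]$. Each $u_j$ is the phase of $4-3y_j\neq 0$.

Apply Lemma~\ref{lem:polygon} to $(v_1,v_2)$, with $D$ fixed. If $\zeta\ne0$, the dominant term can only be $-2v_1$; then $|D|+\nu<2$, and $D$ is opposite to $\zeta$. In all cases, $\zeta=-\kappa D$ for some $\kappa\ge0$. Since $|D|^2=2-2\cos\beta$, the first-order conditions in $\phi_1$ and $\phi_2$ read
\begin{equation}\label{eq:inv1}
g'(\phi_1)=-g'(\phi_2)=2\mu\kappa\sin\beta\ge0 .
\end{equation}
Now rotate $y_1,y_2,v_1,v_2$ together while keeping $u_1,u_2$ optimal. This leaves $|\zeta|$ unchanged, so the second-order condition gives
\begin{equation}\label{eq:inv2}
g''(\phi_1)+g''(\phi_2)\ge0 .
\end{equation}

Suppose the quantity in~\eqref{eq:inv1} is positive. Modulo $\pi$, we then have $\phi_2\in(0,\pi/2)$, $\phi_1\in(-\pi/2,0)$ and $\phi_1=\phi_2-(\pi-\beta)$. As $0\le\pi-\beta<\tau$, both angles are within $\tau$ of $\pi\ZZ$. This contradicts~\eqref{eq:inv2}.

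Hence both angles are multiples of $\pi/2$, which forces $\beta=\pi$. By~\eqref{eq:inv2} they are not multiples of $\pi$. So $\{y_1,y_2\}=\{i,-i\}$, and the first two terms of $P$ vanish. Since $|D|=2$, also $\zeta=0$.

\emph{Nondegeneracy and nearby inputs.} At these finitely many zeros, each of the pairs $(y_1,u_1)$, $(y_2,u_2)$, $(v_1,v_2)$ is linearly independent over $\RR$, because triangles with sides $3,4,5$ and $2,2,\nu$ are not flat. The Jacobian of the three complex residuals in the six angles is block triangular, hence invertible. Thus the Hessian of $P$ is positive definite near each zero, and each zero persists for $w$ near $4$. By compactness, for $w$ near $4$ all second-order critical points lie in small balls around these zeros. By strict convexity on the balls, they are the persisting zeros.
\end{proof}

\begin{lemma}\label{lem:poly}
Every polynomial in $w\in\CC^m$ with rational coefficients is computed by some linkage on any given compact set.
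\end{lemma}

\begin{proof}
With $\iota(w)=1/\bar w$, we have
\[
t^2=1-\iota\Big(\tfrac12\iota(1+t)+\tfrac12\iota(1-t)\Big).
\]
For $t$ in a small disc, all three arguments of $\iota$ lie in the disc of Lemma~\ref{lem:invert}. By Lemma~\ref{lem:compose}, squaring is computed on a small disc, and by scaling on any disc. Products follow from $4ab=(a+b)^2-(a-b)^2$, and polynomials from further compositions.
\end{proof}

\section{Hiding an instance behind a strong signal}\label{sec:embed}

Let $Q$ be a rational Hermitian matrix of size $r$. We turn the minimization of $x^*Qx$ on $\T^r$ into an instance of~\eqref{eq:P} with small noise. The idea is to attach a large linkage which stays close to $z$ and yet exerts no force on $x$.

Let $p\ge r+1$ be an integer with $\opnorm Q\le p^3$, and set
\[
s=2r,\qquad N=sp^4,\qquad n=s+N,\qquad\rho=\frac{4p^7}{4p^6+1}\le p .
\]
Let $e\in\{\pm1\}^N$ have sum zero, and let $\Pi=I-\one\one^\top/N$. The variables are $X=(x,x',y)\in\T^r\times\T^r\times\T^N$. Write $w$ for the sum of the $s$ entries of $(x,x')$. Let $Q'$ be the $s\times s$ matrix of the form $x^*Qx+2\rho^2\sum_j|x'_j-x_0|^2$. Then $\opnorm{Q'}\le p^3+2p^2(r+1)\le3p^3$. Define
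\begin{equation}\label{eq:embed}
C=\begin{pmatrix}-\rho^2\one\one^\top-Q'&\rho\one e^\top\\ \rho e\one^\top&\one\one^\top+\diag(e)\end{pmatrix},\qquad
z=\begin{pmatrix}i\one\\ z'\end{pmatrix},\qquad z'_j=\frac{2p+ie_j}{2p-ie_j} .
\end{equation}
Expanding the square $R=N\|\Pi y-\rho we/N\|_2^2$ shows that, for all $X\in\CC^n$,
\begin{equation}\label{eq:sos}
X^*CX=\sum_j(N+e_j)|y_j|^2-R-2\rho^2\sum_j|x'_j-x_0|^2-x^*Qx .
\end{equation}
On the torus, the first sum equals $N^2$.

\begin{lemma}\label{lem:bulk}
For fixed $w$ with $|w|\le s$, every second-order critical point $y\in\T^N$ of $R$ is a zero. It is nondegenerate if $w\ne0$.
\end{lemma}

\begin{proof}
Let $h=\rho w/N$, so that $|h|\le p^{-3}<1$, and let $a$ be the mean of $y$. Then
\[
R/N=\sum_j|y_j-a-he_j|^2=N-N|a|^2-2\Re\{\bar h\,e^\top y\}+N|h|^2 .
\]
The first-order conditions say that $a+he_j=m_jy_j$ with $m_j$ real. Half the Hessian of $R/N$ is the form
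\begin{equation}\label{eq:bulkhess}
t\mapsto\sum_jm_jt_j^2-\frac1N\Big|\sum_jt_jy_j\Big|^2 .
\end{equation}
Testing on coordinate vectors gives $m_j>0$. Hence $y_j$ and $m_j$ depend only on $e_j$; call their values $y_\pm$ and $m_\pm$. We have $m_+y_++m_-y_-=2a=y_++y_-$. There are three cases.

If $y_-=-y_+$, then $a=0$ and $m_\pm=|h|$, and $t=e$ makes~\eqref{eq:bulkhess} negative. This is excluded.

If $y_-=y_+$, then $h=\kappa a$ with $\kappa$ real, and $m_\pm=1\pm\kappa$. At $t_j=1/m_j$, the form equals $\Sigma(1-\Sigma/N)$ with $\Sigma=N/(1-\kappa^2)$. This forces $\kappa=0$, so $w=0$ and $R=0$.

Otherwise, $y_+$ and $y_-$ are linearly independent over $\RR$. Then $m_\pm=1$, which means $R=0$. By Cauchy--Schwarz,~\eqref{eq:bulkhess} vanishes only if $t_jy_j$ does not depend on $j$, that is, only if $t=0$.
\end{proof}

\begin{lemma}\label{lem:embed}
The instance~\eqref{eq:embed}, with $\Delta=C-zz^*$, has the following properties.
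\begin{enumerate}
\item[(a)] Both $\opnorm\Delta$ and $\|\Delta z\|_\infty$ are at most $Kr^{1/4}n^{3/4}$.
\item[(b)] A point $X$ is second-order critical for~\eqref{eq:P} if and only if $R=0$, $x'=x_0\one$, and $x$ is second-order critical for $x^*Qx$. In that case, $X$ is nondegenerate if and only if $x$ is, and $X$ is a local optimum if and only if $x$ is a local minimum.
\item[(c)] If $Q\succeq0$ and all second-order critical points of $x^*Qx$ are nondegenerate zeros, then $C$ is certifiably benign, with optimal value $N^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $sp^3=N/p=s^{1/4}N^{3/4}$, it suffices to bound both norms by $O(sp^3)$. We have $|z'_j-1|\le1/p$. The upper left, off-diagonal and lower right blocks of $\Delta$ therefore have norms at most
\[
(\rho^2+1)s+3p^3,\qquad(\rho+1)\sqrt{sN},\qquad2N/p+1,
\]
respectively. Each is $O(sp^3)$.

Next, write $z'=c\one+i\sigma e$ with $c$ real and $\sigma=4p/(4p^2+1)$, so that $\rho\sigma=1+O(p^{-2})$. The first $s$ entries of $\Delta z=Cz-nz$ form the vector $i(\rho\sigma N-n-\rho^2s)\one-iQ'\one$. They are $O(sp^2+\sqrt s\,p^3)$. The remaining entries are $i(\rho s-\sigma N)e_j+(e_j-s)z_j'=O(N/p)$.

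(b) Fix $x_0=1$ and use~\eqref{eq:sos}. If $X$ is second-order critical, then $R=0$ by Lemma~\ref{lem:bulk}. As $R\ge0$, its gradient in all variables vanishes, so each $x'_j$ is $\pm1$. At $x'_j=-1$, the second derivative of $N^2-f$ in the angle of $x_j'$ would be $2\rho^2-4\rho^2<0$. Hence $x'=\one$.

Whenever $x'=\one$, we have $|w|\ge(r+1)-(r-1)>0$. By Lemma~\ref{lem:bulk}, $R$ is a linkage over the open set $\{w\ne0\}$. Apply Lemma~\ref{lem:peel} twice, first to remove $y$ and then to remove $x'$.

(c) By (b), second-order critical points are nondegenerate, and the three subtracted forms in~\eqref{eq:sos} vanish there. These forms are positive semidefinite, so~\eqref{eq:cert} applies.
\end{proof}

\begin{remark}\label{rem:gamma}
Given $\gamma>0$, scale $Q$ to have norm at most one and take $p=\lceil Kr+1\rceil^{\lceil1/\gamma\rceil}$, with $K\ge1$ from part~(a). Then~\eqref{eq:noise} holds, and the construction takes polynomial time.
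\end{remark}

\section{A lower bound for the generalized power method}\label{sec:gpm}

We first locate the eigenvector estimator of~\eqref{eq:embed}. On the block $x$, it is essentially constant.

\begin{lemma}\label{lem:eig}
Suppose $Q\succeq0$ and $p$ is large. Then the largest eigenvalue of~\eqref{eq:embed} is simple and its eigenvector has no zero entry. The first $s$ entries of $\hat v$ agree up to $O(1/p)$, and
\[
N^2-f(\hat v)\le\one^\top Q\one+O(r^2p^2).
\]
\end{lemma}

\begin{proof}
Without the term $\diag(e)$, the matrix $C$ has the eigenvector $b=(0,\one)/\sqrt N$ with eigenvalue $N$, and its eigenvalues on $b^\perp$ are at most $\rho\sqrt{sN}\le N/p$. The term $\diag(e)$ has norm one. So the largest eigenvalue $\lambda\ge b^*Cb=N$ of $C$ is simple, and a unit eigenvector $v=(v',v'')\in\CC^s\times\CC^N$ can be chosen with $\|v-b\|_2=O(1/N)$. In particular, $v''$ has no zero entry and $\one^\top v''\neq0$. Taking phases at most doubles the distance to a point of the torus~\cite[Proposition~1]{LYS}. Applied to $\sqrt N v''$, this gives $\|\hat v''-\one\|_2=O(N^{-1/2})$. Therefore, at $\hat v$,
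\[
R\le2N\|\Pi\hat v''\|_2^2+2\rho^2s^2=O(r^2p^2).
\]

The first $s$ rows of $Cv=\lambda v$ read $(\lambda I+Q')v'=\kappa\one$, with $\kappa=\rho e^\top v''-\rho^2\one^\top v'$. If $\kappa=0$, then $v'=0$ and $e^\top v''=0$. The other rows then give $v''_j=\one^\top v''/(\lambda-e_j)$, which contradicts $e^\top v''=0$.

So $v'$ is a nonzero multiple of $(I+Q'/\lambda)^{-1}\one$. This vector is within $\sqrt s\,\opnorm{Q'}/N\le3/(p\sqrt s)$ of $\one$. Thus $v'$ has no zero entry, and $d(\hat v',\one)\le6/(p\sqrt s)$. It follows that
\[
(\hat v')^*Q'\hat v'\le\one^\top Q'\one+2\sqrt s\,\opnorm{Q'}\,d(\hat v',\one)=\one^\top Q\one+O(p^2).
\]
Conclude with~\eqref{eq:sos}.
\end{proof}

We now build a train of $k$ gears, each turning twice as fast as the previous one. The first gear has to make a quarter turn, and this forces the last one through exponentially many turns.

\begin{proof}[Proof of Theorem~\ref{thm:gpm}]
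\emph{One stage.} By Lemma~\ref{lem:poly}, a linkage computes $\xi\mapsto\xi^2$ on $\T$. Compose it, using Lemma~\ref{lem:compose}, with the linkage $|w-\xi'|^2$ over $w\in\T$. We obtain a linkage $G(\xi;u,\xi')$ over $\xi\in\T$, with hidden phases $(u,\xi')$, whose zeros all satisfy $\xi'=\xi^2$. By compactness, we can multiply $G$ by a constant so that
\begin{equation}\label{eq:teeth}
G(\xi;u,\xi')\le3\quad\Longrightarrow\quad|\arg(\xi'/\xi^2)|<1/4 .
\end{equation}
This $G$ does not depend on $k$.

\emph{The instance.} Set
\[
E=|\xi_1-i|^2+\sum_{j=1}^{k-1}G(\xi_j;u_j,\xi_{j+1}).
\]
The hidden phases of the last stage appear nowhere else, so Lemma~\ref{lem:peel} removes that stage. By induction, all second-order critical points of $E$ are nondegenerate zeros.

Write $E=x^*Q_0x$ with $\xi_j=x_j/x_0$. Here $Q_0\succeq0$ has size $r\in[k,Kk]$ and norm $O(k)$. Approximate a zero of $G(1;\cdot,1)$ to within $O(1/k)$ by a rational point $u^\circ$ of the torus with $O(\log k)$ bits. At $\xi=\one$ and $u_j=u^\circ$, we have $E=2+O(1/k)\le5/2$. Rotate the coordinates of each $u_j$ by those of $u^\circ$, so that this point becomes $\one$.

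Let $\eta=p^3/k^2$ and apply~\eqref{eq:embed} to $Q=\eta Q_0$. For large $k$, the conditions $p\ge r+1$ and $\opnorm Q\le p^3$ hold. The entries of $C$ have $O(\log n)$ bits. By Lemma~\ref{lem:embed}, $C$ is certifiably benign and obeys the stated noise bounds. Since $p\ge k^5$, Lemma~\ref{lem:eig} gives, for large $k$,
\begin{equation}\label{eq:start}
N^2-f(\hat v)\le\tfrac52\eta+O(k^2p^2)\le3\eta .
\end{equation}

\emph{Short steps.} Consider a sequence from $\hat v$ which keeps $f\ge f(\hat v)$ and turns each phase by at most one radian per step. By~\eqref{eq:sos} and~\eqref{eq:start}, $E\le3$ along the sequence.

Follow the angle of each coordinate as a real number, with increments in $[-1,1]$. Let $\theta_j$ be the angle of $x_j$ minus that of $x_0$, for $1\le j\le k$. By Lemma~\ref{lem:eig}, we may start with $|\theta_j|\le1/20$. The number $\omega_j=\theta_{j+1}-2\theta_j$ changes by at most $4$ per step. By~\eqref{eq:teeth}, it is always within $1/4$ of $2\pi\ZZ$. Since $4+1/2<2\pi$, it never leaves $(-1/4,1/4)$.

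After $t$ steps, $|\theta_k|\le1/20+2t$. Hence, for $t\le2^{k-4}$,
\[
|\theta_1|=\Big|2^{1-k}\theta_k-\sum_{j=1}^{k-1}2^{-j}\omega_j\Big|\le2^{1-k}\Big(\frac1{20}+2t\Big)+\frac{1-2^{1-k}}4\le\frac12 .
\]
Thus $|\xi_1-i|^2=2-2\sin\theta_1>1$, and $N^2-f\ge\eta E>\eta$. With~\eqref{eq:start}, this is the first inequality in~\eqref{eq:stall}.

Between two points at distance $d$, a ratio of two coordinates changes by at most $\sqrt2\,d$. Every optimum has $\xi_1=i$, so the distance to it exceeds $1/\sqrt2$. This is the second inequality.

\emph{Steps of GPM.} Let $X\in\T^n$, and let $X'$ have each entry on a shortest arc from $X_j$ to $T(X)_j$. Then $\Re\{\bar X'_j(\tilde CX)_j\}\ge\Re\{\bar X_j(\tilde CX)_j\}$ for all $j$. Since $\tilde C\succeq0$,
\[
f(X')-f(X)=(X')^*\tilde CX'-X^*\tilde CX\ge2\Re\{(X'-X)^*\tilde CX\}\ge0 .
\]
So each step of GPM splits into four short steps, and~\eqref{eq:stall} holds for $t\le2^{k-6}$.
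\end{proof}

\begin{remark}
If no noise bound is wanted, use $E$ itself, without rotating coordinates. This is a certifiably benign instance of size $n=O(k)$ whose off-diagonal entries come from a fixed finite set. From a point with $\xi=\one$ and all stages at zero, the same argument shows that GPM needs $2^{\Omega(n)}$ iterations to halve the optimality gap.
\end{remark}

\section{About the complexity of benign instances}\label{sec:pls}

We reduce from the standard complete problem for PLS~\cite{JPY,DP}. The input consists of Boolean circuits
\[
\nxt\colon\{0,1\}^b\to\{0,1\}^b,\qquad\cost\colon\{0,1\}^b\to\{0,\dots,2^b-1\},
\]
and a \emph{solution} is a string $a$ with $\cost(\nxt(a))\ge\cost(a)$. We pass to a function on the cube, then to a trigonometric polynomial, then to a Hermitian form. At each stage, all local minima have value zero.

\begin{lemma}\label{lem:cube}
From $(\nxt,\cost)$ one can construct in polynomial time a function $H$ on a Boolean cube with the following properties.
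\begin{enumerate}
\item[(a)] $H$ is a sum, with positive integer weights, of indicators of subcubes which each fix at most four variables.
\item[(b)] Wherever $H>0$, flipping some single variable decreases $H$.
\item[(c)] Wherever $H=0$, a designated block of variables is a solution.
\end{enumerate}
\end{lemma}

\begin{proof}
If $a$ is a solution, set $V(a)=0$ and $\sigma(a)=a$. Otherwise set $V(a)=1+\cost(a)$ and $\sigma(a)=\nxt(a)$, so that $V(\sigma(a))\le V(a)-1$. Take a circuit of fan-in at most two for $(\sigma,V)$, whose outputs are gates and which writes $V$ on $b+1$ bits.

The variables are a control bit $c$, two registers $a^0,a^1\in\{0,1\}^b$, and the gates of two copies of the circuit, with inputs $a^0$ and $a^1$ respectively. Given $c$, list the following constraints in order:
\begin{enumerate}
\item[(i)] each gate of copy $c$ is correct, in topological order;
\item[(ii)] each bit of $a^{1-c}$ equals the corresponding $\sigma$-output of copy $c$;
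\item[(iii)] each gate of copy $1-c$ is correct, in topological order.
\end{enumerate}
Each constraint involves at most three variables, and it defines one variable which appears in no earlier constraint. Let $L$ be the length of the list. Give constraint number $l$ the weight $2^{L-l}$, multiplied by $2^{L+b+3}$ if it is of type~(i). Let $\tilde V$ be the number written on the $V$-outputs of copy $c$, and set
\[
H=(\text{total weight of violated constraints})+2^{L+1}\tilde V+c .
\]
Counting the control bit, this has the form (a). Property (c) holds with the block $a^0$.

To prove (b), suppose first that some constraint is violated, and flip the variable it defines. This repairs it. The flip can only affect later constraints and, for type (i), the term $2^{L+1}\tilde V<2^{L+b+2}$. The weight of the constraint exceeds the total of these, so $H$ decreases.

Suppose now that no constraint is violated, and let $a=a^c$. Then $a^{1-c}=\sigma(a)$, both copies are correctly evaluated, and $H=2^{L+1}V(a)+c$. Flip $c$. Only constraints of type (ii) can now be violated, and their total weight is at most $2^L-1$. If $a$ is not a solution, the new value of $H$ is at most $2^{L+1}(V(a)-1)+2^L$, which is smaller than before. If $a$ is a solution, then $a^0=a^1$ and nothing is violated. In that case $H>0$ means $c=1$, and the flip brings $H$ to zero.
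\end{proof}

Identify the cube with $\{\pm1\}^k\subset\T^k$, and let $\xi_j=e^{i\theta_j}$. Extend $H$ multilinearly and define
\begin{equation}\label{eq:Phi}
\Phi(\xi)=4H(\cos\theta_1,\dots,\cos\theta_k)+\frac12\sum_j\sin^2\theta_j .
\end{equation}
We have $(1\pm\cos\theta_j)/2=|(1\pm\xi_j)/2|^2$ and $\frac12\sin^2\theta_j=|(1+i)(1-\xi_j^2)/4|^2$. Therefore
\[
\Phi(\xi)=\sum_aw_a|q_a(\xi)|^2 ,
\]
where the $w_a$ are positive integers and each $q_a$ is a rational polynomial in at most four of the $\xi_j$. Up to the names of the variables, the $q_a$ come from a fixed finite list. Let $W=\sum_aw_a$, and let $\delta=(KW)^{-3}$ for a sufficiently large integer constant $K$.

\begin{lemma}\label{lem:trig}
Every $\delta$-second-order critical point of $\Phi$ lies in a box $\|\theta-\theta^\circ\|_\infty\le2\delta^{1/3}$, where $\theta^\circ\in\pi\ZZ^k$ is a zero of $\Phi$. On this box, $\nabla^2\Phi\succeq\frac12I$.
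\end{lemma}

\begin{proof}
Let $g_j=4\partial_jH-\cos\theta_j$, where $\partial_jH$ is the partial derivative of the multilinear extension. It does not depend on $\theta_j$, so
\[
\frac{\partial\Phi}{\partial\theta_j}=-g_j\sin\theta_j,\qquad\frac{\partial^2\Phi}{\partial\theta_j^2}=-g_j\cos\theta_j-\sin^2\theta_j .
\]
At a $\delta$-second-order critical point, $|g_j\sin\theta_j|\le\delta$ and $\sin^2\theta_j\le|g_j|+\delta$. Hence $|\sin\theta_j|^3\le2\delta$, and $\theta$ lies in a box of the stated size around some $\theta^\circ\in\pi\ZZ^k$.

At $\theta^\circ$, the Hessian of $\Phi$ is diagonal. Its $j$th entry is $2D_j+1$, where the integer $D_j$ is the change in $H$ when variable $j$ is flipped. On the box, the Hessian differs from this matrix by $O(W\delta^{1/3})\le1/2$ in operator norm.

If $H>0$ at $\theta^\circ$, then some $D_j\le-1$ by Lemma~\ref{lem:cube}. The Hessian at $\theta$ then has an eigenvalue at most $-1/2<-\delta$, a contradiction. So $H=0$ at $\theta^\circ$, all $D_j\ge0$, and the claims follow.
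\end{proof}

For each polynomial in the finite list, fix once and for all a linkage which computes it on the torus (Lemma~\ref{lem:poly}). Give each $q_a$ its own copy $P_a(\xi,y_a)$, with output $A_a$, and set
\begin{equation}\label{eq:E}
E(\xi,y)=\sum_aw_aE_a,\qquad E_a=MP_a(\xi,y_a)+|A_a(\xi,y_a)|^2 .
\end{equation}
Unlike in Section~\ref{sec:gpm}, the linkages now carry a load, so they need not be at rest at a critical point. A large $M$ keeps their deformation small.

\begin{lemma}\label{lem:assemble}
If $M\ge KW/\delta$ for a large enough constant $K$, then:
\begin{enumerate}
\item[(a)] if $(\xi,y)$ is $(1/M)$-second-order critical for $E$, then $\xi$ is $\delta$-second-order critical for $\Phi$;
\item[(b)] every second-order critical point $(\xi,y)$ of $E$ is a nondegenerate zero, and has $\Phi(\xi)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The zero set of each $P_a$ is compact and is locally the graph of a branch. It is therefore a finite covering of the torus of its inputs. So branches extend to all real input angles, their derivatives of each positive order are bounded, and $\nabla_y^2P_a\succeq cI$ along them for some $c>0$. These constants are absolute, since only finitely many linkages are used.

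Let $(\xi,y)$ be $(1/M)$-second-order critical for $E$. As $w_a\ge1$, each $y_a$ is $O(1/M)$-second-order critical for $P_a(\xi,\cdot)$. By compactness, for large $M$ it is close to a zero of $P_a(\xi,\cdot)$. By strong convexity near the zeros, the distance is $O(1/M)$. Let $Y_a$ be the branch through that zero, and use coordinates $(\theta,t)$ in which the angles of $y_a$ are $Y_a(\theta)+t_a$. Our point lies in the convex region $\Omega$ where all $\|t_a\|_2\le K_0/M$, for an absolute constant $K_0$.

In these coordinates, $P_a$ and $\nabla_tP_a$ vanish on $\{t_a=0\}$, and there $A_a=q_a$. By Taylor expansion in $t_a$, the first two $\theta$-derivatives of $P_a$ are $O(\|t_a\|_2^2)$, and its mixed second derivatives are $O(\|t_a\|_2)$. Consequently, throughout $\Omega$,
\begin{equation}\label{eq:blocks}
\begin{aligned}
\nabla_\theta E_a&=\nabla|q_a|^2+O(1/M),&\qquad\nabla^2_{\theta t}E_a&=O(1),\\
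\nabla^2_{\theta\theta}E_a&=\nabla^2|q_a|^2+O(1/M),&\nabla^2_{t_at_a}E_a&\succeq\tfrac12cMI .
\end{aligned}
\end{equation}

(a) With $t$ fixed, the map from $\theta$ to the original angles has first and second derivatives of norm $O(\sqrt W)$, since there are at most $W$ terms. By the chain rule, $\theta$ is $O(W/M)$-second-order critical for $E(\cdot,t)$. Summing the left column of~\eqref{eq:blocks} with weights $w_a$, we see that it is $O(W/M)$-second-order critical for $\Phi$. This tolerance is at most $\delta$.

(b) Now let the point be exactly second-order critical. By (a) and Lemma~\ref{lem:trig}, $\theta$ lies in a box $B$ around a zero $\theta^\circ$ of $\Phi$, on which $\nabla^2\Phi\succeq\frac12I$. By~\eqref{eq:blocks}, on the convex set $\Omega\cap\{\theta\in B\}$ the Hessian of $E$ in a direction $(\dot\theta,\dot t)$ is at least
\[
\Big(\frac12-O\Big(\frac WM\Big)\Big)\|\dot\theta\|_2^2+\sum_aw_a\Big(\frac{cM}2\|\dot t_a\|_2^2-O(1)\|\dot\theta\|_2\|\dot t_a\|_2\Big).
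\]
Bounding each cross term by $\frac{cM}4\|\dot t_a\|_2^2+O(1/M)\|\dot\theta\|_2^2$ shows that this form is positive definite. The set thus contains at most one critical point. It contains $(\theta^\circ,0)$, which is a zero of $E\ge0$. So our point is this zero, and it is nondegenerate.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:hard} and~\ref{thm:complete}]
Take $M=\lceil KW/\delta\rceil$, which has polynomially many bits, and write~\eqref{eq:E} as $x^*Qx$ with $\xi_j=x_j/x_0$. The matrix $Q\succeq0$ is rational and is computed in polynomial time.

For Theorem~\ref{thm:complete}, take $C=-Q$ and $\varepsilon=1/M$. By Lemma~\ref{lem:assemble}(b) and~\eqref{eq:cert}, $C$ is certifiably benign. An $\varepsilon$-second-order critical point of~\eqref{eq:P}, rotated so that $x_0=1$, is $\varepsilon$-second-order critical for $E$. By Lemmas~\ref{lem:assemble}(a) and~\ref{lem:trig}, the signs of the numbers $\Re\{x_j/x_0\}$ form a zero of $H$. By Lemma~\ref{lem:cube}(c), they contain a solution. Membership in PLS is routine; see Appendix~\ref{app:pls}.

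For Theorem~\ref{thm:hard}, apply~\eqref{eq:embed} to $Q$ as in Remark~\ref{rem:gamma}. By Lemmas~\ref{lem:embed} and~\ref{lem:assemble}(b), the instance satisfies the promise. At every global optimum, the ratios $x_j/x_0$ for $1\le j\le k$ are signs which form a zero of $H$. At a point within distance $1/2$, each ratio differs from its sign by at most $1/\sqrt2$. The real parts thus reveal the signs, and with them a solution.
\end{proof}

\section{About checking local optimality}\label{sec:local}

We use the theorem of Motzkin and Straus~\cite{MS} in the following form. If a graph has adjacency matrix $B$ and its largest independent set has size $m_0$, then $u^\top(I+B)u\ge(\sum_ju_j)^2/m_0$ for all $u\ge0$.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
It is NP-hard to decide whether a graph on $k$ vertices has an independent set of a given size $m\ge1$. Let $\kappa=m-1/2$, let $d_j$ be the degrees, and define
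\begin{align*}
\Psi(u)&=\kappa\,u^\top(I+B)u-\Big(\sum_ju_j\Big)^2\\
&=\kappa\sum_j(1+d_j)u_j^2-\kappa\sum_{\text{edges }\{j,l\}}(u_j-u_l)^2-\Big(\sum_ju_j\Big)^2 .
\end{align*}
If there is an independent set of size $m$, then $\Psi$ is negative at its indicator vector. Otherwise, $\Psi(u)\ge(\kappa/m_0-1)(\sum_ju_j)^2$ for all $u\ge0$, with $\kappa/m_0>1$.

Let $\xi_j=e^{i\theta_j}$ and $u_j=1-\cos\theta_j$. We realize each square in the second line with one hidden phase $y$. For the positive squares, $|2\xi_j-1|^2=1+4u_j$ gives
\[
\min_{y\in\T}|y-(2\xi_j-1)|^2=\big(\sqrt{1+4u_j}-1\big)^2=4u_j^2+O(\|\theta\|_2^6).
\]
For the negative squares, let $\ell=1+i\sum_jc_j(\xi_j-1)$ with $c_j$ real. Then $\Im\ell=-\sum_jc_ju_j$ and, as $\theta\to0$,
\[
\min_{y\in\T}2\Re\{(1-\bar y)\ell\}=2\Re\ell-2|\ell|=-\frac{2(\Im\ell)^2}{|\ell|+\Re\ell}=-\Big(\sum_jc_ju_j\Big)^2+o(\|\theta\|_2^4).
\]
In both cases, the minimizing $y$ is smooth in $\theta$ near $0$ and equals $1$ at $\theta=0$. Both expressions being minimized are restrictions of rational Hermitian forms to $x_0=1$.

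A positive rational combination of these terms, with separate hidden phases, is a form $x^*Qx$ whose minimum over the hidden phases is $\Psi(u)+o(\|\theta\|_2^4)$. This is of order at most four in $\theta$, so $x=\one$ is second-order critical. Since $\sum_ju_j$ is comparable to $\|\theta\|_2^2$, the point $\one$ is a local minimum if there is no independent set of size $m$. If there is one, turning the phases of that set by a common small angle shows that $\one$ is not a local minimum.

Finally, apply~\eqref{eq:embed} as in Remark~\ref{rem:gamma}. The rational point given by
\[
x=x'=\one,\qquad y_j=\frac{4p^3e_j+i(4p^6-1)}{4p^6+1}
\]
lies in $\T^n$ and has $R=0$. By Lemma~\ref{lem:embed}(b), it is second-order critical, and it is a local optimum of~\eqref{eq:P} exactly when the graph has no independent set of size $m$.
\end{proof}

\section{Perspectives and conclusions}

Under bounds on $\opnorm\Delta$ and $\|\Delta z\|_\infty$ alone, efficient solution of~\eqref{eq:P} stops at the exponent $3/4$, unless PLS is tractable. Adding the hypotheses that second-order conditions are sufficient and that strong duality holds does not move this limit. For GPM and for ascent methods with short steps, started from the eigenvector estimator, the limit is unconditional.

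The one qualitative conclusion of~\cite{Boumal} about the landscape which our benign instances lack is that $S$ has rank $n-1$, and with it uniqueness: each inversor can be assembled in several ways. A certificate of rank $n-1$ determines the optimum by linear algebra, so it could not be handed to the solver as in Theorem~\ref{thm:hard}. We do not know whether Theorem~\ref{thm:gpm} holds for benign instances with such a certificate and an inverse polynomial spectral gap. That would separate the convex and nonconvex approaches exponentially on benign instances.

We have not treated random initialization. Our noise is also highly structured, and the results say nothing about the Gaussian model.

\appendix

\section{Membership in PLS}\label{app:pls}

We give the usual argument (compare~\cite{KPP}), adapted to the torus. Assume $\varepsilon\le1$. Any rational $\Lambda\ge1+8\sum_{j,l}|C_{jl}|$ bounds the first three derivatives of $f$ along unit directions in the angles. Set $\nu=\varepsilon^3/(200\Lambda^2)$. The states of the search are the points whose coordinates have the form $\pm(D+ia)/(D-ia)$, with integers $|a|\le D$. These rational points are $O(1/D)$-dense in the circle.

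At a state, the gradient and Hessian are rational, so $\varepsilon$-second-order criticality can be tested exactly. If the test succeeds, the state is its own successor. If it fails, the gradient, or symmetric Gaussian elimination on $\varepsilon I-\nabla^2f$, gives in polynomial time a rational $t$ with $1/2\le\|t\|_2\le1$ such that
\[
t^\top\nabla f\ge\varepsilon/2,\qquad\text{or}\qquad t^\top\nabla f\ge0\ \text{ and }\ t^\top\nabla^2f\,t\ge\varepsilon/4 .
\]
By Taylor's theorem, adding $\varepsilon t/(4\Lambda)$ to the angles increases $f$ by at least $\nu$. The successor is a state within $O(1/D)$ of the result in each coordinate. For $D=\lceil Kn\Lambda/\nu\rceil$, which has polynomially many bits, this rounding loses at most $\nu/2$. Thus the integer potential $\lfloor2f/\nu\rfloor$ increases strictly at every state which is not $\varepsilon$-second-order critical.

\end{document}
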